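\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbf{R}}
\allowdisplaybreaks

\begin{document}

\title{Noisy Comparisons in Monotonic Forward-Backward Accelerated Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The monotonic accelerated methods \texttt{M-NAG} and \texttt{M-FISTA} accept or reject each new point by comparing two objective values. Fu and Shi proved that they converge linearly under strong convexity. We ask what remains when the gradients are exact but each objective value carries independent noise. The answer depends on whether the value of the current point is stored or evaluated again. If it is stored, any noise with a bounded density, however small, destroys linear convergence. On every smooth strongly convex function, the error of \texttt{M-NAG} is almost surely $\exp(-(1+o(1))\log^2k)$, and its logarithm satisfies a central limit theorem of Erd\H{o}s--Tur\'an type. These laws do not depend on the function, the parameters or the noise. On convex functions the worst-case rate falls to $1/k$. If the value is evaluated again, the rate of Fu and Shi holds in expectation under noise of any size, with no error floor, provided that the momentum parameter satisfies $r\ge4$. This threshold is sharp: for $2\le r<4$, the $O(1/k^2)$ guarantee fails by a power of $k$.
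\end{abstract}

\section{Introduction}

Many models in machine learning and imaging are fitted by solving a convex problem
\[
\min_{x\in\mathbb{R}^d}f(x)
\]
in a dimension where only first-order methods are affordable. Nesterov's accelerated gradient method (\texttt{NAG})~\cite{Nes} improves the $O(1/k)$ error of gradient descent to $O(1/k^2)$, but its objective values oscillate. Beck and Teboulle~\cite{BTb} removed the oscillation by treating each new point as a candidate that may be rejected. With $x_0=y_0$, a step size $s>0$ and a momentum parameter $r\ge2$, their scheme reads
\begin{subequations}\label{eq:alg}
\begin{align}
z_k&=y_k-s\nabla f(y_k),\label{eq:z}\\
x_{k+1}&=x_k+A_k(z_k-x_k),\qquad A_k\in\{0,1\},\\
y_{k+1}&=x_{k+1}+\frac{k}{k+r+1}(x_{k+1}-x_k)+\frac{k+r}{k+r+1}(z_k-x_{k+1}).\label{eq:y}
\end{align}
\end{subequations}
Step $k$ is \emph{accepted} if $A_k=1$. Accepting every step gives \texttt{NAG}, and accepting exactly when $f(z_k)\le f(x_k)$ gives \texttt{M-NAG}. The proximal versions are \texttt{FISTA}~\cite{BTa} and \texttt{M-FISTA}.

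For $\mu$-strongly convex, $L$-smooth functions, Fu and Shi~\cite{FS} obtained the rate
\begin{equation}\label{eq:FS}
f(x_k)-f(x^\star)=O\Big(k^{-2}\big[1+(1-Ls)\mu s/4\big]^{-k}\Big)
\end{equation}
for \texttt{M-NAG}. Their analysis uses only two facts about $x_{k+1}$: the update~\eqref{eq:y} and the inequality $f(x_{k+1})\le f(z_k)$. The second fact requires the comparison to be correct. Since the two values being compared approach each other rapidly, any error in evaluating them eventually decides the outcome. This raises the following question.

\begin{tcolorbox}
\begin{itemize}
\item How fast does \texttt{M-NAG} converge when the objective values in its comparison are noisy?
\end{itemize}
\end{tcolorbox}

To isolate the comparison, we keep the gradients exact, so that \texttt{NAG} itself is unaffected. Let the evaluation errors $\xi_0,\xi_1,\xi_1',\xi_2,\xi_2',\dots$ be independent and identically distributed. There are two natural implementations. The \emph{stored rule} evaluates each point once and remembers the value $M_k$ observed at $x_k$:
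\begin{equation}\label{eq:stored}
M_0=f(x_0)+\xi_0,\qquad A_k=\mathbf{1}\{f(z_k)+\xi_{k+1}\le M_k\},\qquad M_{k+1}=\min\{M_k,\,f(z_k)+\xi_{k+1}\}.
\end{equation}
The \emph{fresh rule} evaluates both points at every step, with an optional tolerance $\varepsilon\ge0$:
\begin{equation}\label{eq:fresh}
A_k=\mathbf{1}\{f(z_k)+\xi_{k+1}\le f(x_k)+\xi'_{k+1}+\varepsilon\}.
\end{equation}
Without noise and tolerance, both rules give \texttt{M-NAG}. The stored rule is cheaper, and it keeps the observed values monotone.

\subsection{Two key observations}

\subsubsection{A fresh comparison gives descent on average}

Put $\Delta_k=f(z_k)-f(x_k)$. The fresh rule accepts with conditional probability $\psi(\Delta_k)$, where
\begin{equation}\label{eq:p}
\psi(\Delta)=\PP(\xi_1-\xi_1'\le\varepsilon-\Delta),\qquad p:=\psi(0)\ge\tfrac12 .
\end{equation}
The bound on $p$ holds because $\xi_1-\xi_1'$ is symmetric, and $p=1/2$ for continuous noise without tolerance. Since $\psi$ is non-increasing, $\psi(\Delta)\Delta\le p\Delta$ for either sign of $\Delta$. Writing $\E_k$ for the expectation given the past, we obtain
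\begin{equation}\label{eq:avg}
\E_kf(x_{k+1})\le(1-p)f(x_k)+pf(z_k).
\end{equation}
This replaces $f(x_{k+1})\le f(z_k)$, and it contains no error term.

\subsubsection{A stored comparison waits for records}

With $\theta_k=1/(k+r+1)$, a rejected step of~\eqref{eq:alg} is
\begin{equation}\label{eq:halpern}
x_{k+1}=x_k,\qquad y_{k+1}=(1-\theta_k)z_k+\theta_kx_k .
\end{equation}
This is Halpern's iteration~\cite{Hal} with anchor $x_k$. Under strong convexity, a long run of rejections leaves $y_k$ at a distance of order $\|x_k-x^\star\|/k$ from the minimizer. An acceptance at step $k$ then divides the distance by about $k$.

Under the stored rule, $M_k$ retains an unusually small error, so a late step is accepted only when the noise sets a new record low. The $i$-th record occurs at time $e^{(1+o(1))i}$. This suggests that
\[
\log\|x_k-x^\star\|\approx-\sum_{i\le\log k}i\approx-\tfrac12\log^2k,
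\]
which we prove in Section~\ref{sec:stored}.

\subsection{Overview of contributions}

\begin{itemize}
\item[(\textbf{I})] Under the fresh rule with $r\ge2/p$, the expected error of \texttt{M-NAG} and \texttt{M-FISTA} is
\[
O\big(k^{-2}[1+p^2(1-Ls)\mu s]^{-k}\big)
\]
for every noise law (Theorem~\ref{thm:fresh}). In particular, $r\ge4$ always recovers~\eqref{eq:FS}. No moment assumption and no starting index are needed.

\item[(\textbf{II})] For noise with a bounded density, $r\ge2/p$ is also necessary for an $O(1/k^2)$ guarantee on convex functions, even in dimension one (Theorem~\ref{thm:sharp}).

\item[(\textbf{III})] Under the stored rule and such noise, we determine $f(x_k)-f(x^\star)$ up to a polynomial factor, almost surely, on every smooth strongly convex function (Theorem~\ref{thm:law}). Reaching accuracy $\epsilon$ takes $\exp((1+o(1))\sqrt{\log(1/\epsilon)})$ steps instead of $O(\log(1/\epsilon))$. The upper bound extends to \texttt{M-FISTA} (Theorem~\ref{thm:comp}).

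\item[(\textbf{IV})] On convex functions, the worst-case error of the stored rule is at least of order $1/k$ for every $r$. This order is exact for bounded noise and bounded sublevel sets. For uniform noise of width $\sigma$, the accelerated guarantee lasts for $\Theta(\sigma^{-1/3})$ steps and ends at an error of order $\sigma^{2/3}$, far above the noise level (Theorem~\ref{thm:convex}).
\end{itemize}

\subsection{Related works and organization}

Linear convergence of \texttt{NAG} and \texttt{FISTA} with unknown $\mu$ was proved in~\cite{LSY,BCL}. Fu and Shi~\cite{FS} treated the monotonic variants, and Wang and Peypouquet~\cite{WP} improved their contraction factor. Both papers assume exact comparisons. Errors in gradients and proximal steps have been studied extensively for methods without a comparison~\cite{SLB,DGN,Sal}. Noisy values have been analyzed in line searches and accelerated step searches~\cite{BCS,NST,ZLHG}, where a failed test reduces the step size and the trial is repeated. In~\eqref{eq:alg}, the iteration continues through a rejection with the same step size. We know of no earlier analysis of its comparison under noise.

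Three ideas that we use have precedents. First, loopless variance-reduced methods~\cite{KHR,Li} update a reference point by an independent coin of bias $p$. Weighting the potential energy by $1/p$ and scaling $r$ like $2/p$ come from that setting. Our decisions depend on the objective, and we also prove that this scaling is necessary. Second, the example showing necessity is a smoothed $|x|$, the function that shows the sharpness of the damping threshold $3$ in the differential equation of~\cite{SBC}; see~\cite{AAD,ACR}. Third, stagnation caused by a stored lucky value is known as overvaluation in evolution strategies~\cite{AB}, although storing can help on some discrete problems~\cite{AD}. The exact rate found here comes from the interaction of this effect with the anchoring~\eqref{eq:halpern}.

Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:fresh} treats the fresh rule and Section~\ref{sec:stored} the stored rule. Section~\ref{sec:concl} lists what remains open.

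\section{Preliminaries}\label{sec:prelim}

Let $\mathcal{F}^1_L(\mathbb{R}^d)$ be the class of convex functions with $L$-Lipschitz gradient, and let $\mathcal{S}^1_{\mu,L}(\mathbb{R}^d)$ be its $\mu$-strongly convex subclass. We allow $\mu=0$ unless stated otherwise. Throughout, $\Phi=f+g$, where $f\in\mathcal{S}^1_{\mu,L}(\mathbb{R}^d)$, the function $g:\mathbb{R}^d\to\mathbb{R}$ is convex, and $\Phi$ has a minimizer $x^\star$. We assume $0<s\le1/L$ and $r\ge2$. Define
\[
P_s(y)=\mathop{\arg\min}_{z}\Big\{\frac1{2s}\|z-y+s\nabla f(y)\|^2+g(z)\Big\},\qquad G_s(y)=\frac{y-P_s(y)}s .
\]
The map $P_s$ is $(1-\mu s)$-Lipschitz and fixes $x^\star$. For \texttt{M-FISTA}, we replace~\eqref{eq:z} by $z_k=P_s(y_k)$, and $f$ by $\Phi$ in~\eqref{eq:stored}, \eqref{eq:fresh} and~\eqref{eq:avg}. \texttt{M-NAG} is the case $g=0$.

\begin{lemma}[Lemma 7 in~\cite{BCL}; see also (5) in~\cite{WP}]
For all $x,y\in\mathbb{R}^d$,
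\begin{equation}\label{eq:fund}
\Phi(P_s(y))-\Phi(x)\le\langle G_s(y),y-x\rangle-\frac\mu2\|y-x\|^2-\Big(s-\frac{Ls^2}2\Big)\|G_s(y)\|^2 .
\end{equation}
\end{lemma}

Completing the square in two ways gives
\begin{align}
2s\big(\Phi(P_s(y))-\Phi(x)\big)&\le\|y-x\|^2-\|P_s(y)-x\|^2,\label{eq:three}\\
2\mu\big(\Phi(P_s(y))-\Phi(x^\star)\big)&\le\|G_s(y)\|^2.\label{eq:PL}
\end{align}

\emph{Outside the statements of theorems, we normalize $x^\star=0$ and $\Phi(x^\star)=0$, and we write $t=k+r$.} The update~\eqref{eq:y} then takes the form
\begin{equation}\label{eq:mom}
y_{k+1}-x_{k+1}=\frac{t-rA_k}{t+1}\,d_k,\qquad d_k:=z_k-x_k .
\end{equation}
Let $\mathcal{G}_k$ be generated by the errors with index at most $k$, and let $\PP_k,\E_k$ denote conditioning on $\mathcal{G}_k$. The variables $x_k,y_k,z_k,M_k$ are $\mathcal{G}_k$-measurable. We put $a_k=\PP_k(A_k=1)$.

\begin{lemma}[L\'evy; Theorem 12.15 in~\cite{Wil}]\label{lem:levy}
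Let $E_k\in\mathcal{G}_{k+1}$ be events. Almost surely, either $\sum_k\mathbf{1}_{E_k}$ and $\sum_k\PP_k(E_k)$ are both finite, or both are infinite and the ratio of their partial sums tends to $1$.
\end{lemma}

Let $m_k=\min\{\xi_0,\dots,\xi_k\}$. We call step $k$ a \emph{record} if $\xi_{k+1}<m_k$, write $I_k$ for the indicator of this event, and set
\begin{equation}\label{eq:Sigma}
\Sigma_k=\sum_{j<k}I_j\log(j+2).
\end{equation}

\begin{lemma}\label{lem:rec}
Suppose that the noise has a continuous distribution function. Almost surely, $\sum_{j<k}I_j\sim\log k$, $\Sigma_k\sim\frac12\log^2k$, and only finitely many records $k$ have another record in $[k-\sqrt k,k)$. Moreover, $(\Sigma_k-\frac12\log^2k)/(\frac13\log^3k)^{1/2}$ converges in distribution to $\mathcal{N}(0,1)$.
\end{lemma}

\begin{proof}
By R\'enyi's theorem~\cite{Ren}, the $I_k$ are independent with mean $1/(k+2)$. Hence $\Sigma_k$ has mean $\frac12\log^2k+O(1)$ and variance $\frac13\log^3k+O(1)$. Both strong laws follow from Kolmogorov's criterion, since $\sum_{j\ge2}1/(j\log^2j)<\infty$. The central limit theorem follows from Lindeberg's condition, since the summands are $O(\log k)$. Finally, the probability that $k$ and some step in $[k-\sqrt k,k)$ are both records is $O(k^{-3/2})$, which is summable.
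\end{proof}

\section{Lyapunov analysis for the fresh rule}\label{sec:fresh}

\subsection{The construction of a Lyapunov function}

We work under a slightly more general form of~\eqref{eq:avg}. Suppose that, for some $p\in(0,1]$, there are integrable $\mathcal{G}_k$-measurable variables $V_k$ with
\begin{equation}\label{eq:V}
\Phi(x_k)\le V_k,\qquad\E_kV_{k+1}\le(1-p)V_k+p\,\Phi(z_k).
\end{equation}
Put $\delta=\min\{p,(1-Ls)\mu s\}$.

\begin{itemize}
\item[(\textbf{1})] \textbf{The mixed energy.} Following~\cite{FS}, let $\R_k=k(y_k-x_k)+ry_k$. For either value of $A_k$, the update~\eqref{eq:y} gives $\R_{k+1}=\R_k-tsG_s(y_k)$. Expand the square, and apply~\eqref{eq:fund} at $y=y_k$, once with $x=x_k$ and weight $stk$, and once with $x=0$ and weight $str$. This yields
\begin{align*}
\tfrac12\|\R_{k+1}\|^2\le{}&\tfrac12\|\R_k\|^2-st^2\Phi(z_k)+stk\,\Phi(x_k)\\
&-\frac{\mu st}2\big(k\|y_k-x_k\|^2+r\|y_k\|^2\big)-\frac{(1-Ls)s^2t^2}2\|G_s(y_k)\|^2 .
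\end{align*}
By the Cauchy--Schwarz inequality, $\|\R_k\|^2\le t(k\|y_k-x_k\|^2+r\|y_k\|^2)$. Together with~\eqref{eq:PL}, this gives
\begin{equation}\label{eq:mix}
\tfrac12\|\R_{k+1}\|^2\le\frac{1-\mu s}2\|\R_k\|^2-(1+\delta)st^2\Phi(z_k)+stk\,\Phi(x_k).
\end{equation}

\item[(\textbf{2})] \textbf{The potential energy.} We choose the weight of $V_{k+1}$ so that the terms in $\Phi(z_k)$ from~\eqref{eq:V} and~\eqref{eq:mix} cancel:
\begin{equation}\label{eq:E}
\mathcal{E}(k)=\frac{(1+\delta)s}p(k+r-1)^2V_k+\frac12\|\R_k\|^2 .
\end{equation}
Using $\Phi(x_k)\le V_k$ and $k=t-r$, we find
\begin{equation}\label{eq:drift}
\E_k\mathcal{E}(k+1)\le\frac{1-\mu s}2\|\R_k\|^2+\frac sp\Big[\big(1+(1-p)\delta\big)t^2-prt\Big]V_k .
\end{equation}
\end{itemize}

\begin{lemma}\label{lem:lyap}
Under~\eqref{eq:V}, for every $k\ge0$,
\[
\E_k\mathcal{E}(k+1)\le\frac1{1+p^2\delta}\Big(1+\frac{(2-pr)_+\,t}{(t-1)^2}\Big)\mathcal{E}(k).
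\]
\end{lemma}

\begin{proof}
Let $\omega=(1+\delta)/(1+p^2\delta)\ge1$. From $(\omega(t-1)-t)^2\ge0$ and $\delta\le p$, we get
\[
\omega(t-1)^2\ge\Big(2-\frac1\omega\Big)t^2-2t=\Big(1+\frac{(1-p^2)\delta}{1+\delta}\Big)t^2-2t\ge\big(1+(1-p)\delta\big)t^2-2t .
\]
The bracket in~\eqref{eq:drift} is therefore at most $\omega[(t-1)^2+(2-pr)_+t]$. For the mixed energy, use $1-\mu s\le1/(1+p^2\delta)$.
\end{proof}

\subsection{Linear convergence of M-NAG and M-FISTA}

\begin{theorem}\label{thm:fresh}
Let $\mu\ge0$. Run \texttt{M-NAG} or \texttt{M-FISTA} with the fresh rule and an arbitrary noise law, and let $p$ be given by~\eqref{eq:p}. If $r\ge2/p$, and in particular if $r\ge4$, then for every $k\ge0$,
\begin{equation}\label{eq:rate}
\E\,\Phi(x_k)-\Phi(x^\star)\le B_k:=\frac{(r-1)^2\big(\Phi(x_0)-\Phi(x^\star)\big)+\frac{pr^2}{2s}\|x_0-x^\star\|^2}{(k+r-1)^2\,\big[1+p^2(1-Ls)\mu s\big]^k}.
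\end{equation}
Moreover, for any $\alpha\in(0,1)$, with probability at least $1-\alpha$ we have $\Phi(x_k)-\Phi(x^\star)\le B_k/\alpha$ for all $k$. If $r<2/p$, the expected error is at most $(15k)^{2-pr}B_k$ for $k\ge1$.
\end{theorem}

\begin{proof}
By~\eqref{eq:avg}, condition~\eqref{eq:V} holds with $V_k=\Phi(x_k)$. Since $(1-Ls)\mu s\le1/4<p$, we have $\delta=(1-Ls)\mu s$.

If $pr\ge2$, Lemma~\ref{lem:lyap} shows that $(1+p^2\delta)^k\mathcal{E}(k)$ is a nonnegative supermartingale. As $\R_0=rx_0$, taking expectations gives~\eqref{eq:rate}. The maximal inequality for nonnegative supermartingales gives the bound that is uniform in $k$.

If $pr<2$, the extra factors in Lemma~\ref{lem:lyap} have product at most
\[
\exp\Big((2-pr)\sum_{n=1}^k\big(n^{-1}+n^{-2}\big)\Big)\le(15k)^{2-pr}.\qedhere
\]
\end{proof}

At $p=1/2$, the geometric factor in~\eqref{eq:rate} is that of~\eqref{eq:FS}. Without noise, $p=1$ and the factor is $1+(1-Ls)\mu s$. This is somewhat larger than the factor
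\[
1+\min\Big\{\frac{(1-Ls)\mu s}{1+\mu s(2+Ls)},\ \frac{\mu s}2\Big\}
\]
obtained in~\cite[Remark 8]{WP} for \texttt{M-FISTA} with Nesterov's original momentum sequence.

\subsection{Sharpness of the momentum threshold}

\begin{theorem}\label{thm:sharp}
Suppose that the noise has a bounded density and that $2\le r<2/p$. There is $\eta=\eta(r,p)>0$ with the following property. For every sufficiently large $K$, there is $f\in\mathcal{F}^1_L(\mathbb{R})$ with unique minimizer $0$ on which \texttt{M-NAG} with the fresh rule and $x_0=1$ satisfies
\[
\max_{1\le k\le K}k^2\big(\E f(x_k)-f(0)\big)\ge K^\eta .
\]
\end{theorem}

\begin{proof}
Fix $b=(r+2/p)/2$, and put $\beta=(b-r)/32$ and $h=K^{-7/4}$. Let $f=\phi/s$, where
\[
\phi(0)=0,\qquad\phi'(x)=\max\{-h,\min\{h,\beta x/K\}\}.
\]
Then $f\in\mathcal{F}^1_L(\mathbb{R})$ for large $K$, and
\begin{equation}\label{eq:huber}
h|x|-\frac{Kh^2}{2\beta}\le\phi(x)\le h|x| .
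\end{equation}
Below, $k\le K$ and $K$ is large, so that $t\le2K$. Positive constants $c$ depend only on $r$ and $p$. Constants $C$ may also depend on $s$ and the noise. By~\eqref{eq:mom}, $|d_{k+1}|\le|d_k|+h$, so
\begin{equation}\label{eq:apriori}
|d_k|\le(k+1)h\le1,\qquad|x_k|\le1+ht^2 .
\end{equation}

\smallskip\noindent\textbf{(1) An energy that increases.} Put $w_k=y_k-x_k$ and $U_k=tw_k$, and define
\[
J_k=U_kx_k+\frac r2x_k^2,\qquad\mathcal{L}_k=\frac{(t-1)^2}p\phi(x_k)+\frac12U_k^2+bJ_k .
\]
Write $G=\phi'(y_k)$, so that $d_k=w_k-G$. Since $U_{k+1}=(t-rA_k)d_k$, direct expansion gives
\begin{align*}
\tfrac12U_{k+1}^2-\tfrac12U_k^2&=-t^2Gd_k-\tfrac12t^2G^2-rA_k(t-\tfrac r2)d_k^2,\\
J_{k+1}-J_k&=-tGx_k+A_k(t-\tfrac r2)d_k^2 .
\end{align*}
With $D_k=\phi(z_k)-\phi(x_k)$, it follows that
\begin{align}
\E_k\mathcal{L}_{k+1}-\mathcal{L}_k={}&\Big[\frac{2t-1}p\phi(x_k)-btGx_k\Big]+\Big[a_k(b-r)\big(t-\tfrac r2\big)d_k^2+t^2(D_k-Gd_k)\Big]\notag\\
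&+\Big[\Big(\frac{a_k}p-1\Big)t^2D_k-\frac{t^2G^2}2\Big].\label{eq:Ldrift}
\end{align}
We bound the three brackets, noting that $h\le K^2h^2=K^{-3/2}$.

By~\eqref{eq:huber}, the first bracket is at least $((2/p-b)t-1/p)\phi(x_k)-CK^{-3/2}$. The coefficient of $\phi(x_k)$ is at least $ct$ once $t$ exceeds a constant. Before that time, $\phi(x_k)\le Ch$ by~\eqref{eq:apriori}. So the first bracket is always at least $ct\phi(x_k)-CK^{-3/2}$.

The function $\psi$ is Lipschitz because the noise has a bounded density. Since $|D_k|\le h$, we have $|a_k-p|\le Ch$. Hence the third bracket is at least $-CK^{-3/2}$, and $a_k\ge1/4$.

Convexity of $\phi$ and the Lipschitz bound on $\phi'$, both applied at $y_k$, give $D_k-Gd_k\ge-\beta w_k^2/(2K)$. Also $d_k^2\ge w_k^2/2-h^2$ and $t-r/2\ge t/2$. So the second bracket is at least $2\beta tw_k^2-\beta tw_k^2-CK^{-3/2}$. Altogether,
\begin{equation}\label{eq:Lgrow}
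\E_k\mathcal{L}_{k+1}-\mathcal{L}_k\ge\frac ct\big(t^2\phi(x_k)+U_k^2\big)-CK^{-3/2}.
\end{equation}
As $\mathcal{L}_0\ge br/2>2$, this implies $\E\mathcal{L}_k\ge1$ for all $k\le K$.

\smallskip\noindent\textbf{(2) Polynomial growth.} For $k\ge K^{7/8}$ we have $ht^2\ge1$. Then~\eqref{eq:apriori} and~\eqref{eq:huber} give
\begin{equation}\label{eq:xsq}
x_k^2\le2t^2h|x_k|\le2t^2\phi(x_k)+CK^{-1/2}.
\end{equation}
Thus $c\mathcal{L}_k\le t^2\phi(x_k)+U_k^2+CK^{-1/2}$. Insert this into~\eqref{eq:Lgrow} and use $\E\mathcal{L}_k\ge1$ to absorb the errors, which are $O(K^{-1/2}/t)$. We get $\E\mathcal{L}_{k+1}\ge(1+c/t)\E\mathcal{L}_k$ for $K^{7/8}\le k<K$. Hence $\E\mathcal{L}_K\ge K^{2\eta}$ for some $\eta=\eta(r,p)>0$.

\smallskip\noindent\textbf{(3) Return to objective values.} Let $\Lambda=\max_{k\le K}t^2\E\phi(x_k)$. Inequality~\eqref{eq:drift} with $\mu=\delta=0$ gives $\E\mathcal{E}(k+1)-\E\mathcal{E}(k)\le2\Lambda/(pt)$. Therefore $\E\R_K^2\le C(1+\Lambda\log K)$. Since $U_K=\R_K-rx_K$, inequality~\eqref{eq:xsq} yields
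\[
K^{2\eta}\le\E\mathcal{L}_K\le C(1+\Lambda\log K).
\]
So $\Lambda/K^\eta\to\infty$. The term $k=0$ in $\Lambda$ tends to zero, and $t\le(r+1)k$ for $k\ge1$. This proves the theorem.
\end{proof}

\section{Records and the stored rule}\label{sec:stored}

\emph{Except in Remark~\ref{rem:atom}, we assume in this section that the noise has a density bounded by $1/\sigma$ for some $\sigma>0$.} Its distribution function $H$ is then $1/\sigma$-Lipschitz, and the $H(\xi_j)$ are independent and uniform on $(0,1)$. Under the stored rule,
\begin{equation}\label{eq:a}
a_k=H(M_k-\Phi(z_k)),\qquad\PP_k(M_k-M_{k+1}>u)\ge a_k-u/\sigma\quad(u\ge0).
\end{equation}
Set $z_{-1}=x_0$, and define $\nu_k\in\{-1,\dots,k-1\}$ by $\xi_{\nu_k+1}=m_k$. Thus $\nu_k$ is the last record before $k$, if there is one. The value $M_k$ equals $\Phi(x_k)$ plus one of $\xi_0,\dots,\xi_k$, and it is at most $\Phi(z_{\nu_k})+m_k$. Hence
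\begin{equation}\label{eq:e}
0\le\Phi(x_k)\le e_k:=M_k-m_k\le\Phi(z_{\nu_k}).
\end{equation}

\subsection{Smooth optimization via M-NAG}

We first describe a run of rejections. The next lemma holds for any $g$.

\begin{lemma}\label{lem:stall}
Let $q=\mu s>0$. Suppose that $n\le k$ and that steps $n,\dots,k-1$ are rejected. Put $\Theta=(1-q)^{k-n}(\|y_n\|+\|x_n\|)$. Then
\[
\Big(\frac12-\frac{2\theta_n}{q^2}\Big)\theta_k\|x_n\|-\Theta\le\|y_k\|\le\frac{2\theta_k}{q^2}\|x_n\|+\Theta .
\]
\end{lemma}

\begin{proof}
By the contraction principle, there is a point $w$ with $w=(1-\theta_k)P_s(w)+\theta_kx_n$. Since $\|P_s(w)\|\le(1-q)\|w\|$,
\[
\tfrac12\theta_k\|x_n\|\le\|w\|\le\min\{1,\theta_k/q\}\|x_n\| .
\]
For $n\le j<k$, equation~\eqref{eq:halpern} gives
\[
y_{j+1}-w=(1-\theta_j)\big(P_s(y_j)-P_s(w)\big)+(\theta_j-\theta_k)\big(x_n-P_s(w)\big).
\]
Here $0\le\theta_j-\theta_k\le(k-j)\theta_n\theta_k$ and $\|x_n-P_s(w)\|\le2\|x_n\|$. Iterating, and using $\sum_{l\ge1}l(1-q)^{l-1}=q^{-2}$, we obtain $\|y_k-w\|\le\Theta+2\theta_n\theta_k\|x_n\|/q^2$. Both bounds follow, since $\theta_n\le1/3$ and $q\le1$.
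\end{proof}

\begin{theorem}\label{thm:law}
Let $f\in\mathcal{S}^1_{\mu,L}(\mathbb{R}^d)$ with $\mu>0$, let $0<s<1/L$, and let $x_0\ne x^\star$. Almost surely, \texttt{M-NAG} with the stored rule satisfies
\begin{equation}\label{eq:law}
\log\big(f(x_k)-f(x^\star)\big)=-2\Sigma_k+O(\log k),
\end{equation}
where $\Sigma_k$ is given by~\eqref{eq:Sigma} and the implied constant may be random. Consequently,
\[
\frac{\log\big(f(x_k)-f(x^\star)\big)}{\log^2k}\to-1\quad\text{almost surely},\qquad
\frac{\log\big(f(x_k)-f(x^\star)\big)+\log^2k}{\sqrt{\frac43\log^3k}}\xrightarrow{\ d\ }\mathcal{N}(0,1).
\]
\end{theorem}

Thus $1/\|x_k-x^\star\|$ obeys the limit law that Erd\H{o}s and Tur\'an~\cite{ET} found for the order of a random permutation of $k$ letters.

\begin{proof}
All assertions below hold almost surely. Let $\tau_1<\tau_2<\cdots$ be the accepted steps, and set $\tau_0=-1$. Put $X_i=\|x_{\tau_i+1}\|$ and $X_{-1}=X_0$. By~\eqref{eq:mom}, $\|y_{\tau_i+1}\|\le2X_i+X_{i-1}$. Lemma~\ref{lem:stall} then gives
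\begin{equation}\label{eq:ybound}
\|y_k\|\le\frac{2\theta_k}{q^2}X_i+(1-q)^{k-\tau_i-1}(3X_i+X_{i-1}),\qquad\tau_i<k\le\tau_{i+1}.
\end{equation}
We also have $X_{i+1}\le\|y_{\tau_{i+1}}\|$, and~\eqref{eq:three} gives $\Phi(z_k)\le\|y_k\|^2/(2s)$.

\smallskip\noindent\textbf{(1) Acceptances become rare but never stop.} We claim that $a_k\to0$. If $M_k\to-\infty$, this follows from $a_k\le H(M_k)$. Otherwise, for each rational $u>0$, the event $M_k-M_{k+1}>u$ occurs only finitely often. Lemma~\ref{lem:levy} and~\eqref{eq:a} then give $\limsup a_k\le u/\sigma$, which proves the claim.

Suppose that only finitely many steps were accepted. Then $y_k\to0$ by Lemma~\ref{lem:stall}, and $M_k$ would eventually equal a constant $M\ge\xi_j$ for some $j$. This would give $a_k\to H(M)\ge H(\xi_j)>0$, a contradiction.

\smallskip\noindent\textbf{(2) The distances satisfy $X_i^{1/i}\to0$.} Fix an integer $m\ge1$. Let $Z_k$ indicate that one of the $m$ steps before $k$ was accepted. At most $mi$ indices $k\le\tau_i$ have $Z_k=1$, so $\sum_{k\le\tau_i}a_kZ_k=o(i)$ by Step (1). Lemma~\ref{lem:levy} gives $\sum_{k\le\tau_i}A_kZ_k=o(i)$. Hence only $o(i)$ of the first $i$ gaps $\tau_{j+1}-\tau_j$ are at most $m$.

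Given $\gamma\in(0,1)$, choose $m$ with $4(1-q)^m\le\gamma^2/2$, and put $Y_i=\max\{X_i,\gamma X_{i-1}\}$. By~\eqref{eq:ybound}, we always have $Y_{i+1}\le(4+2q^{-2})Y_i/\gamma$. If $\tau_{i+1}-\tau_i>m$ and $i$ is large, then $X_{i+1}\le\gamma^2\max\{X_i,X_{i-1}\}$, and so $Y_{i+1}\le\gamma Y_i$. It follows that $\limsup X_i^{1/i}\le\gamma$, and $\gamma$ is arbitrary.

\smallskip\noindent\textbf{(3) Eventually the accepted steps are exactly the records.} Squaring and summing~\eqref{eq:ybound} gives $\sum_k\Phi(z_k)\le C\sum_iX_i^2<\infty$. A record $k$ is rejected only if
\[
M_k-\Phi(z_k)<\xi_{k+1}<m_k\le M_k,
\]
which has conditional probability at most $\Phi(z_k)/\sigma$. By Lemma~\ref{lem:levy}, all but finitely many records are accepted.

By Lemma~\ref{lem:rec}, at least $(1-o(1))\log k$ steps before $\nu_k$ are therefore accepted. Step (2), \eqref{eq:ybound} and~\eqref{eq:e} now show that $e_k$ decays faster than every power of $k$. A step that is not a record is accepted only if $m_k\le\xi_{k+1}\le M_k$, which has conditional probability at most $e_k/\sigma$. Another application of Lemma~\ref{lem:levy} gives $A_k=I_k$ for all large $k$.

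\smallskip\noindent\textbf{(4) The upper bound.} Put $\Pi_i=\prod_{j=1}^i(\tau_j+2)$ and $W_i=\Pi_iX_i$. By Step (3) and Lemma~\ref{lem:rec}, $\tau_{i+1}-\tau_i>\sqrt{\tau_{i+1}}$ for large $i$. Hence
\begin{equation}\label{eq:gap}
(\tau_{i+1}+2)^2(1-q)^{\tau_{i+1}-\tau_i-1}\to0 .
\end{equation}
Multiplying~\eqref{eq:ybound} at $k=\tau_{i+1}$ by $\Pi_{i+1}$ gives $W_{i+1}\le C(W_i+W_{i-1})$. So $W_i\le e^{O(i)}$.

\smallskip\noindent\textbf{(5) The lower bound.} We now use $g=0$, which gives $\|z_k\|\ge(1-Ls)\|y_k\|$. Let $c=(1-Ls)/5$. The lower bound in Lemma~\ref{lem:stall}, together with~\eqref{eq:gap} and $(k+2)\theta_k\to1$, yields
\[
W_{i+1}\ge2cW_i-c^2W_{i-1}\qquad\text{for all large }i .
\]
Suppose that
\begin{equation}\label{eq:seed}
W_i>0\quad\text{and}\quad W_i\ge cW_{i-1}
\end{equation}
for one sufficiently large $i$. Then~\eqref{eq:seed} holds for all later $i$ by induction, and $W_i\ge e^{-O(i)}$ for large $i$. It remains to find arbitrarily large $i$ satisfying~\eqref{eq:seed}.

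Call $k$ \emph{good} if $\|y_k\|\ge\theta_k\|x_k\|/2$. This event belongs to $\mathcal{G}_k$. If step $k$ is rejected, then~\eqref{eq:halpern} gives $\theta_k\|x_k\|\le\|y_k\|+\|y_{k+1}\|$, so $k$ or $k+1$ is good. Eventually no two consecutive steps are accepted, so any three consecutive large indices include a good one.

The sequence $H(m_k)=\PP_k(I_k=1)$ is non-increasing, and its sum is infinite by Lemmas~\ref{lem:levy} and~\ref{lem:rec}. Its sum over the good indices is therefore infinite too. Since $a_k\ge H(m_k)-\Phi(z_k)/\sigma$ and $\sum_k\Phi(z_k)<\infty$, Lemma~\ref{lem:levy} shows that infinitely many good steps are accepted.

Next, $x_k$ and $y_k$ never vanish together. Indeed, suppose $x_{k+1}=y_{k+1}=0$. Then~\eqref{eq:y} gives $tz_k=kx_k$, and one of $z_k,x_k$ is zero. So $z_k=0$, and hence $y_k=0$. Also $x_k=0$, where for $k=0$ we use $x_0=y_0$. Going backwards contradicts $x_0\ne0$.

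At a good accepted step $k=\tau_i$, we thus have $y_k\ne0$. Hence $X_i>0$ and $X_i\ge\frac12(1-Ls)\theta_kX_{i-1}$. For large $i$, this gives~\eqref{eq:seed}.

\smallskip
Finally, let $i$ be the number of accepted steps before $k$. By Step (3) and Lemma~\ref{lem:rec}, $i=O(\log k)$ and $\log\Pi_i=\Sigma_k+O(1)$. Steps (4) and (5) give $\log\|x_k\|=-\Sigma_k+O(\log k)$. Since $\frac\mu2\|x_k\|^2\le f(x_k)\le\frac L2\|x_k\|^2$, this proves~\eqref{eq:law}. The two limits follow from Lemma~\ref{lem:rec}.
\end{proof}

\subsection{Composite optimization via M-FISTA}

For a nonsmooth $g$, the map $P_s$ may send a whole neighborhood of $x^\star$ to $x^\star$, so no lower bound can hold for every problem. The upper bound persists, and Theorem~\ref{thm:law} shows that it cannot be improved in general.

\begin{theorem}\label{thm:comp}
Let $\mu>0$ and $0<s\le1/L$. Almost surely, \texttt{M-FISTA} with the stored rule satisfies
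\[
\Phi(x_k)-\Phi(x^\star)\le\exp\big(-2\Sigma_k+O(\log k)\big)=\exp\big(-(1+o(1))\log^2k\big).
\]
\end{theorem}

\begin{proof}
Steps (1)--(4) above use none of the assumptions $g=0$, $s<1/L$ and $x_0\ne x^\star$. If $i\ge2$ steps are accepted before $k$, then~\eqref{eq:ybound} gives
\[
\Phi(x_k)=\Phi(z_{\tau_i})\le C(X_{i-1}^2+X_{i-2}^2)\le e^{O(i)}(k+1)^4\,\Pi_i^{-2}.
\]
As before, $i=O(\log k)$ and $\log\Pi_i=\Sigma_k+O(1)$.
\end{proof}

\begin{remark}\label{rem:atom}
The density assumption in Theorem~\ref{thm:law} cannot simply be dropped. Suppose that the noise is integrable and takes its least value $\xi_{\min}$ with probability $p>0$. Then the stored rule satisfies~\eqref{eq:V} with $V_k=M_k-\xi_{\min}$. By Lemma~\ref{lem:lyap}, it converges linearly in expectation when $\mu>0$ and $s<1/L$. Its expected error on convex problems is $O(1/k^2)$ when $r\ge2/p$.
\end{remark}

\subsection{Loss of acceleration for convex functions}

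The preceding theorems describe errors far below the noise level. The next one shows that the slowdown begins much earlier. Its part (ii) is an instance of the error accumulation found in~\cite{DGN}.

\begin{theorem}\label{thm:convex}
Use the stored rule, and write $\Gamma=\|x_0-x^\star\|^2/s$.
\begin{itemize}
\item[(i)] For every $x_0>0$ and every integer $K\ge1/(Ls)$, there is a quadratic $f\in\mathcal{F}^1_L(\mathbb{R})$ with $x^\star=0$ on which \texttt{M-NAG} satisfies, with probability at least $1/2$,
\[
f(x_K)-f(x^\star)\ge\frac{\min\{\Gamma,\ \Gamma^{2/3}\sigma^{1/3}\}}{128K}.
\]
\item[(ii)] If the noise lies in an interval of length $\bar\sigma$, then for every $\Phi$ and every $k\ge1$,
\[
\Phi(x_k)-\Phi(x^\star)\le\frac{r^2\Gamma}{2(k+r-1)^2}+\bar\sigma k .
\]
\item[(iii)] Suppose in addition that $\Phi(x_0)-\Phi(x^\star)\le F_0$ and that $\{\Phi\le\Phi(x_0)+\bar\sigma\}$ lies in the ball of radius $D$ about $x^\star$. For every $\alpha\in(0,1)$ there is $C=C(\alpha,s,\sigma,\bar\sigma,D,F_0)$ such that
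\[
\PP\big(\Phi(x_k)-\Phi(x^\star)>C/k\big)\le\alpha\qquad\text{for every }k\ge1 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{(i)} Put $v=\frac1{16}\min\{1,(\sigma/\Gamma)^{1/3}\}$, $q=v/K$ and $f(x)=qx^2/(2s)$. Let $\zeta$ be the first $k$ with $y_k<x_0/2$, and let $N=\min\{\zeta,K\}$. By~\eqref{eq:mom} and induction, for $k<N$ we have
\[
-(k+1)qx_0\le d_k\le0,\qquad 0\le z_k\le x_0,\qquad y_{k+1}\le x_{k+1}\le x_0 .
\]
Consequently,
\begin{equation}\label{eq:disp}
0\le1-\frac{y_N}{x_0}\le qK+q\sum_{k<N}(k+1)A_k .
\end{equation}
The records contribute at most $K$ to the expectation of the last sum, because $\E I_k=1/(k+2)$.

For the other accepted steps, let $b_k=\PP_k(A_k=1,\,I_k=0)$. When $I_k=0$, we have $e_k-e_{k+1}=M_k-M_{k+1}\ge0$. The density bound gives $\PP_k(e_k-e_{k+1}>u,\,I_k=0)\ge b_k-u/\sigma$. Integrating over $u$, we get
\[
\E_k\big[(e_k-e_{k+1})(1-I_k)\big]\ge\sigma b_k^2/2 .
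\]
By~\eqref{eq:e}, $0\le e_k\le f(x_0)$ for $k\le N$. Summation by parts then gives
\[
\sum_{k<N}(k+1)(e_k-e_{k+1})(1-I_k)\le Kf(x_0)+f(x_0)\sum_{k<K}(k+1)I_k .
\]
The right side has expectation at most $2Kf(x_0)=v\Gamma$. Since $\{k<N\}\in\mathcal{G}_k$, it follows that $\E\sum_{k<N}(k+1)b_k^2\le2v\Gamma/\sigma$. The Cauchy--Schwarz inequality yields
\[
\E\sum_{k<N}(k+1)b_k\le K\sqrt{2v\Gamma/\sigma}.
\]
Markov's inequality applied to~\eqref{eq:disp} now gives
\[
\PP(\zeta\le K)\le4v+2\sqrt{2v^3\Gamma/\sigma}<\tfrac12 .
\]
If $\zeta>K$, then $x_K\ge y_K\ge x_0/2$, and so $f(x_K)\ge v\Gamma/(8K)$.

\smallskip\noindent\textbf{(ii)} Here $\Phi(x_{k+1})\le\Phi(z_k)+\bar\sigma$. Inequality~\eqref{eq:mix}, with $\mu=\delta=0$, gives
\[
st^2\Phi(x_{k+1})+\tfrac12\|\R_{k+1}\|^2\le stk\,\Phi(x_k)+\tfrac12\|\R_k\|^2+st^2\bar\sigma .
\]
The coefficient $tk$ vanishes at $k=0$ and is at most $(t-1)^2$. Summing over $k$ proves the bound.

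\smallskip\noindent\textbf{(iii)} Since $M_k\le M_0$, we have $\Phi(x_k)\le\Phi(x_0)+\bar\sigma$, and so $\|x_k\|\le D$. By~\eqref{eq:mom}, \eqref{eq:halpern} and induction, $\|z_k\|\le\|y_k\|\le3D$.

\emph{A run of rejections.} Suppose that $1\le m\le k/2$ and that steps $k-m+1,\dots,k-1$ are rejected. Each such step $j$ has $\theta_j\le1/m$. By~\eqref{eq:halpern}, and by~\eqref{eq:three} with $y=y_{j+1}$ and $x=z_j$,
\[
\|y_{j+1}\|^2\le\|z_j\|^2+\frac{9D^2}m,\qquad\Phi(z_{j+1})\le\Phi(z_j)+\frac{18D^2}{sm^2}.
\]
Sum $2s\Phi(z_j)\le\|y_j\|^2-\|z_j\|^2$ over $k-m<j\le k$. The first inequality shows that one of these $\Phi(z_j)$ is at most $9D^2/(sm)$. The second then gives
\begin{equation}\label{eq:run}
\Phi(z_k)\le\frac{27D^2}{sm}=:\frac{\sigma C_0}m .
\end{equation}

\emph{The variables $u_k=H(M_k)$ tend to zero.} They are non-increasing and satisfy $u_k\le a_k+\Phi(z_k)/\sigma$. Hence~\eqref{eq:run} gives
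\[
\E u_k\le\frac{C_0}m+\sum_{j=k-m+1}^k\E a_j\qquad(k\ge2m).
\]
Integrating~\eqref{eq:a} gives $\E_k(M_k-M_{k+1})\ge\sigma a_k^2/2$, so $\sum_j\E a_j^2\le C_1:=2(F_0+\bar\sigma)/\sigma$. Averaging the last display over $2m\le k\le n$, we obtain
\[
\E u_n\le\frac{C_0}m+\frac{m\sqrt{C_1(n+1)}}{n-2m+1}.
\]
Thus $\E u_n\to0$, at a rate that depends only on $C_0$ and $C_1$.

\emph{They decay like $1/k$.} For $i\ge1$, let $T_i$ be the first $k$ with $u_k\le2^{-i}$. Put $h=2^{-i}$ and $m=\lceil4C_0/h\rceil$. Call step $j$ \emph{low} if $H(\xi_{j+1})\le h$. From time $T_i$ on, only low steps can be accepted.

Starting at the stopping time $\max\{T_i,m+1\}$, cut the steps into blocks, each ending at its first low step. The blocks are independent and identically distributed, with mean length $1/h$. Call a block successful if it has at least $m$ steps and its last step $k$ has $H(\xi_{k+1})\le h/4$. This has probability $\frac14(1-h)^{m-1}\ge4^{-4C_0-1}$. At the end of a successful block,~\eqref{eq:run} gives
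\[
u_{k+1}\le H\big(\Phi(z_k)+\xi_{k+1}\big)\le h/4+C_0/m\le h/2 .
\]
By Wald's identity, $\E(T_{i+1}-T_i)\le m+1+4^{4C_0+1}/h$. Summing over $i$ gives $\E(T_i-T_1)\le C_22^i$, where $C_2$ depends only on $C_0$. Hence, for every $\Lambda>0$,
\begin{equation}\label{eq:tight}
\PP(u_n>\Lambda/n)\le\PP(T_1>n/2)+4C_2/\Lambda\le2\E u_{\lfloor n/2\rfloor}+4C_2/\Lambda .
\end{equation}

\emph{Conclusion.} Let $k$ be large and $n=\lceil\alpha k/8\rceil$. Since $\nu_k$ is uniform on $\{-1,\dots,k-1\}$, we have $\PP(\nu_k<2n)\le\alpha/3$. By~\eqref{eq:tight}, we can fix $\Lambda$ so that $\PP(u_n>h)\le\alpha/3$ for $h=\Lambda/k$. Define low steps with this $h$, and let $m=\lceil ck\rceil$. The probability that two low steps before $k$ are fewer than $m$ apart is at most $kmh^2$. For a small constant $c>0$, this is at most $\alpha/3$, and $m\le n$.

Outside these three events, step $\nu_k$ is low, because $m_k\le M_n$. The $m-1$ steps before it are not low, so they are rejected. Then~\eqref{eq:e} and~\eqref{eq:run} give $\Phi(x_k)\le\sigma C_0/(ck)$. The remaining bounded range of $k$ is covered by $\Phi(x_k)\le F_0+\bar\sigma$.
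\end{proof}

The proof of (i) uses $f$ only on $[0,x_0]$. We may therefore add $\frac L4(|x|-x_0)_+^2$ to it, which keeps $f$ in $\mathcal{F}^1_L(\mathbb{R})$ and makes $D$ and $F_0$ independent of $K$. So (i) and (iii) give matching orders $1/k$ on the same class of problems.

Now let the noise be uniform on an interval of length $\sigma\le\Gamma$, take $s=1/L$, and put $K_\star=(\Gamma/\sigma)^{1/3}$. By (ii), the error is $O(\Gamma/K^2)$ for $K\le K_\star$. By (i), the worst-case error exceeds $\Gamma/K^2$ by a factor of at least $K/(128K_\star)$ for larger $K$. The accelerated guarantee therefore ends after $\Theta(K_\star)$ steps, at an error of order $\Gamma^{1/3}\sigma^{2/3}$.

\section{Conclusion and future work}\label{sec:concl}

Two implementations of the comparison that agree for exact values behave very differently under noise with a bounded density. Storing the current value eventually restricts acceptances to the records of the noise. This gives the rate $\exp(-(1+o(1))\log^2k)$ under strong convexity, and no choice of $r$ restores linear convergence or acceleration. One extra evaluation per step, together with $r\ge4$, restores both in expectation, for noise of any size.

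Three questions remain open. For the fresh rule with $r<2/p$, the worst-case exponent on convex functions lies between $pr$ and $2-\eta$, and we have not determined it. For the stored rule, we have not proved the $O(1/k)$ upper bound for unbounded noise, and the constant in Theorem~\ref{thm:convex}(iii) is far from the lower bound. Finally, rounding errors are discrete and are determined by the point being evaluated. Remark~\ref{rem:atom} covers independent discrete errors, but floating-point arithmetic itself would need a separate analysis.

\end{document}
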